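# Near-Optimal Intersection-over-Union Decisions for Many Localized Classes: a Gap-ETH-Tight Scheme without Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Nowozin showed that for conditionally independent beliefs and large objects the expected intersection-over-union (IoU) is close to a ratio of expectations, and he optimized the resulting multi-class objective by local search. We drop both assumptions and obtain a global guarantee whose exponential cost depends on how many classes compete for a pixel, not on how many there are in total. Suppose each class is confined to a square window and no point lies in more than $\Delta$ windows. From $O(\varepsilon^{-2})$ samples of an arbitrary posterior, our randomized algorithm finds a labeling whose expected mean IoU is within $\varepsilon$ of the optimum, in time $2^{O(\Delta/\varepsilon)}\,n(\log n)^{O(\Delta)}$ for $n$ pixels. In fixed dimension $d\ge2$ the exponent is $O(\Delta/\varepsilon^{d-1})$. Under the randomized Gap Exponential Time Hypothesis this exponent is optimal for all $\Delta$ above a constant, already for conditionally independent beliefs.

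## 1. Introduction

A probabilistic segmentation model returns a distribution over labelings, while a benchmark asks for one labeling. Decision theory says to report the labeling with the largest expected score. For the mean IoU this is difficult in two ways. The score of a class is a ratio, so its expectation depends on the joint distribution of the pixels. The classes also compete, because each pixel receives exactly one label.

Nowozin [1] addressed the first difficulty by assuming conditionally independent pixels. The expected ratio then equals the ratio of expectations up to $O(n^{-1})$ for objects of size proportional to $n$. He addressed the second by local search, without a bound on the distance from the optimum.

In this work we treat both difficulties together, for any posterior that can be sampled. The cost of our method is governed by the overlap between the image regions in which the classes can occur. This overlap is never larger than the number of classes. It can be far smaller, for example when the classes are the individual cells of a microscopy image.

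### 1.1. Prior Work

Tarlow and Adams [2] optimized the ratio of expectations greedily, and [1] justified the approximation and introduced two-class moves. Dai and Li [3] found the exact optimal mask for one class under independence. Wang and Dai gave finite-sample bounds for a related approximation [4] and extended its $O(n^{-1})$ error to a local covariance model [5]. Both papers resolve conflicts between classes greedily.

For arbitrary distributions the closest results concern a single set. Chierichetti et al. [6] gave a polynomial-time approximation scheme for the Jaccard median. Their guarantee is relative to the loss, whereas ours is additive. Zhang [7] constructs approximately calibrated Jaccard surrogates, some based on the MinHash representation [8] that we also use. None of these works gives an approximation scheme for many competing classes.

We borrow several tools. Shifted grids and dissections come from geometric approximation [9, 10, 11]. Kisfaludi-Bak et al. [12] vary the precision along cell boundaries to reach the tight exponent $\varepsilon^{1-d}$ for the Euclidean traveling salesman problem. Our covering estimate for ellipsoids is an elementary case of Carl's inequality [13]. Enumerating a net of a leading eigenspace [14] and rounding counters in a dynamic program [15] are known techniques. The lower bound uses exact-cover connectors in the style of [16] and grid wiring in the style of [17].

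**Contributions.**

1. We approximate the expected IoU of any distribution by families of affine lower bounds, and bound the total description cost over all accuracies by an absolute constant (Theorem 6).
2. We use this to make decisions with expected regret $\varepsilon$ for any number of classes confined to windows of overlap $\Delta$, with exponent $O(\Delta/\varepsilon^{d-1})$ (Theorem 3).
3. We prove a matching lower bound under randomized Gap-ETH, for $\Delta$ above a constant. It holds in the independent setting of [1] and for the objective used there (Theorem 12).

## 2. Problem and Statistical Approximation

Fix $d\ge2$. Constants in $O(\cdot)$ may depend on $d$. The pixels form a rectangular box $\mathcal V\subset\mathbb Z^d$ with $n\ge4$ points, and the classes are $\mathcal Y=\{1,\dots,K\}$. For a labeling $y$ let $A_k(y)=\{i:y_i=k\}$. We write $J(A,Z)=|A\cap Z|/|A\cup Z|$. The value $J(\emptyset,\emptyset)$ may be fixed to either $0$ or $1$.

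**Problem 1** (Decision Making under Mean IoU). Given a distribution $p$ on $\mathcal Y^{\mathcal V}$, maximize over $y\in\mathcal Y^{\mathcal V}$

$$U(y)=\frac1K\sum_{k=1}^K\mathbb E\,J(A_k(y),Z_k),\qquad Z_k=A_k(z),\quad z\sim p. \tag{1}$$

We denote the maximum by $U^*$ and call $U^*-U(y)$ the *regret* of $y$.

**Definition 2** (Windows). A *window* for class $k$ is an axis-parallel cube $R_k\subset\mathbb Z^d$ that meets $\mathcal V$ and has $\ell_k\le n$ points per side. The *overlap* $\Delta$ is the largest number of windows containing one point of $\mathbb Z^d$. The *leakage* is

$$\delta=\frac1K\sum_{k=1}^K\mathbb E\,\frac{|Z_k\setminus R_k|}{\max(|Z_k|,1)}.$$

The windows may differ arbitrarily in size. If every class is confined to its window, then $\delta=0$. For any posterior we may let all windows cover the image, which gives $\delta=0$ and $\Delta=K$. Our main result is the following.

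**Theorem 3.** *There is a randomized algorithm that takes windows of overlap $\Delta$, a number $\varepsilon\in(0,\frac12]$, and $O(\varepsilon^{-2})$ independent samples from an arbitrary distribution $p$, and returns a labeling $\hat y$ with*

$$\mathbb E\,U(\hat y)\ \ge\ U^*-\varepsilon-2\delta .$$

*It uses $2^{O(\Delta/\varepsilon^{d-1})}\,n(\log n)^{O(\Delta)}$ arithmetic operations.*

Here $U^*$ is the optimum over all labelings, including those that ignore the windows.

### 2.1. The Ratio of Expectations

The approximation of [1, eq. (8)] has the following finite-sample form; compare also [4]. The proofs of this and the later statements are in the supplementary materials, except that Theorem 3 is derived in Section 3.3.

**Proposition 4.** *Let $Z$ contain each pixel independently, and let $\mu=\mathbb E|Z|>0$. For every $A$,*

$$0\ \le\ \mathbb E\,J(A,Z)-\frac{\mathbb E|A\cap Z|}{\mathbb E|A\cup Z|}\ \le\ \frac1\mu . \tag{2}$$

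This leads to the objective of [1, Problem 6],

$$\tilde U(y)=\frac1K\sum_{k=1}^K\frac{\mathbb E|A_k(y)\cap Z_k|}{\mathbb E|A_k(y)\cup Z_k|}. \tag{3}$$

Under dependence the error need not vanish. Let two classes occupy the two halves of the image, in a uniformly random order. Every labeling with $n/2$ pixels per class maximizes (3). One that follows the halves has $U=1/2$, and one that splits both halves evenly has $U=1/3$.

### 2.2. An Approximation for Dependent Beliefs

Let $Z\subseteq\mathcal V$ be any random set and let $f(A)=\mathbb E\,J(A,Z)$. We write $w(A)=\sum_{i\in A}w_i$.

**Definition 5** (Capped Bound). A *capped bound* for $f$ is a triple $(B,c,w)$ with $B>0$, $c\in\mathbb R$ and $w\in\mathbb R^{\mathcal V}$ such that $c+w(A)\le f(A)$ whenever $|A|\le B$.

**Theorem 6.** *For every distribution of $Z$ there are families $\mathcal F_1,\mathcal F_2,\dots$ of capped bounds and numbers $H_j\ge\max(j,\ln|\mathcal F_j|)$ with the following properties.*

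*(a) For every $j\ge1$ and every $A\subseteq\mathcal V$, some $(B,c,w)\in\mathcal F_j$ satisfies*

$$(1+2^{-j})|A|\le B\qquad\text{and}\qquad 0\le f(A)-c-w(A)\le 67\cdot2^{-j}. \tag{4}$$

*(b) The costs $H_j$ satisfy*

$$\sum_{j\ge1}2^{-j}H_j\le30. \tag{5}$$

Inequality (4) takes the place of (2) and needs neither independence nor large objects. A single term of (5) says that accuracy $\tau$ costs $O(1/\tau)$ bits. The bound on the sum says that one distribution cannot be this expensive at many accuracies at once. Our algorithm uses this to reach the tight exponent in the plane.

We apply Theorem 6 to a sample. Let $\hat U$ be (1) with $p$ replaced by the empirical distribution of $N$ independent draws. A standard kernel argument gives the following.

**Proposition 7.** $\mathbb E\max_y|\hat U(y)-U(y)|\le N^{-1/2}$.

## 3. Method

An optimal decision may give a class pixels outside its window, because an ambiguous pixel can harm every nearby class. It suffices to allow this for one class. Call $y$ *$k_0$-admissible* if $A_k(y)\subseteq R_k$ for all $k\ne k_0$.

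**Proposition 8.** *For some $k_0$ there is a $k_0$-admissible labeling with regret at most $2\delta$. For every $k_0$ there is one with regret at most $2\delta+1/K$.*

In Sections 3.1 and 3.2 we fix $k_0$ and replace $R_{k_0}$ by a cube of side $n$ that contains $\mathcal V$. The overlap is then at most $\Delta+1$.

### 3.1. Choosing an Accuracy for Each Class

Let $P$ be the power of two in $[n,2n)$. The image and all windows lie in a cube $o+\{0,\dots,3P-1\}^d$. Draw $u$ uniformly from $\{0,\dots,P-1\}^d$ and take $o-u+\{0,\dots,4P-1\}^d$ as the root *cell*. Split each cell into $2^d$ equal children, down to single points.

The *home* $Q_k$ of class $k$ is the smallest cell containing $R_k$. Let $L_k$ be its side. We give the class the *budget*

$$b_k=\left(\frac{\ell_k}{\varepsilon L_k}\right)^{d-1}\ \le\ \varepsilon^{1-d}. \tag{6}$$

A class that is cut high in the dissection must be remembered together with many others, so it receives a small budget. Class $k$ is *open* at a cell $Q$ if $R_k\cap\mathcal V\cap Q\neq\emptyset$ and $R_k\not\subseteq Q$.

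**Proposition 9.** *(a) For every $k$ and every $H\ge1$, we have $\Pr(b_k<H)\le4d\varepsilon H$.*

*(b) For every shift $u$ and every cell $Q$, the budgets of the classes open at $Q$ sum to $O(\Delta\varepsilon^{1-d})$. At most $2^d(\Delta+1)$ of these classes have $\ell_k$ larger than the side of $Q$.*

Let $\mathcal F_{k,j}$ and $H_{k,j}$ come from Theorem 6, applied to the empirical distribution of $Z_k$. Put $j^*=\lceil\log_2(1/\varepsilon)\rceil$. Let $j_k$ be the largest $j\in\{1,\dots,j^*\}$ with $H_{k,j}\le b_k$, and put $j_k=0$ if there is none. We write $\tau_k=2^{-j_k}$ and call the class *active* if $j_k\ge1$.

If $j_k=j-1<j^*$, then $b_k<H_{k,j}$. The shift is independent of the sample. For every fixed sample, Proposition 9(a) and (5) therefore give

$$\mathbb E_u\,\tau_k\ \le\ \varepsilon+\sum_{j\ge1}2^{1-j}\cdot4d\varepsilon H_{k,j}\ \le\ (1+240d)\,\varepsilon . \tag{7}$$

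### 3.2. Optimizing over All Classes

A *plan* consists of a $k_0$-admissible labeling $y$ and a bound $(B_k,c_k,w_k)\in\mathcal F_{k,j_k}$ for every active class. We set $c_k=0$ and $w_k=0$ for the other classes.

To enforce the caps we count pixels approximately. Let $\theta=2^{-j^*}/(8\lceil\log_2n\rceil)$. For an active class $k$ and a cell $Q\subseteq Q_k$ of side $L$, define $\kappa_k(Q)$ as follows. Start from $|A_k(y)\cap Q|$ if $L=1$, and from the sum of the children's values otherwise. Then:

- if $L<\ell_k$, round up to the nearest element of $\{0,1,1+\theta,(1+\theta)^2,\dots\}$;
- if $\ell_k\le L<2\ell_k$, round up to the nearest multiple of $\tau_kB_k/2^{d+2}$;
- if $L\ge2\ell_k$, do not round.

A plan is *feasible* if $\kappa_k(Q_k)\le B_k$ for every active class.

**Problem 10** (Best Plan). Find a feasible plan that maximizes the value $\sum_k\big(c_k+w_k(A_k(y))\big)$.

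**Proposition 11.** *(a) In a feasible plan, $|A_k(y)|\le B_k$ for all active $k$. Conversely, a plan with $(1+\tau_k)|A_k(y)|\le B_k$ for all active $k$ is feasible.*

*(b) For $N=O(\varepsilon^{-2})$ samples, Problem 10 can be set up and solved by dynamic programming with $2^{O(\Delta/\varepsilon^{d-1})}n(\log n)^{O(\Delta)}$ operations.*

### 3.3. The Complete Algorithm

**Algorithm 1** (Decision making for (1))

1. Draw $N=\lceil\varepsilon^{-2}\rceil$ labelings from $p$.
2. For $k_0=1,\dots,\min(K,\lceil1/\varepsilon\rceil)$, start from the given windows and enlarge $R_{k_0}$. Draw a dissection, compute the levels $j_k$, and solve Problem 10.
3. Return the labeling of the plan with the largest value.

*Proof of Theorem 3.* By Proposition 8, one of the tried values of $k_0$ admits a labeling $y^\circ$ with regret at most $2\delta+\varepsilon$. This $k_0$ and $y^\circ$ can be fixed before any randomness is drawn.

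In that iteration, give each active class the bound from Theorem 6(a) for the set $A_k(y^\circ)$. The resulting plan is feasible by Proposition 11(a). An inactive class has $\tau_k=1$ and loses at most $1$. So the value of the plan is at least $K\hat U(y^\circ)-67\sum_k\tau_k$.

Every feasible plan respects its caps, so its value is at most $K\hat U(y)$ for its labeling $y$. Hence

$$\hat U(\hat y)\ge\hat U(y^\circ)-\frac{67}K\sum_k\tau_k.$$

Taking expectations and using (7) and Proposition 7,

$$\mathbb E\,U(\hat y)\ \ge\ U^*-2\delta-3\varepsilon-67(1+240d)\varepsilon .$$

Now divide $\varepsilon$ by a constant. The running time follows from Proposition 11(b). ∎

## 4. Hardness Results

Consider 3-CNF formulas with $\nu$ clauses in which each variable occurs in at most $t$ clauses. The *gap problem* is to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma\nu$ clauses. It is NP-hard for suitable constants $t$ and $\gamma>0$ [18, 19].

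The randomized Gap Exponential Time Hypothesis (Gap-ETH) [20, 21], combined with the occurrence reduction of [18], states more. For suitable constants $t,\gamma,\alpha>0$, no randomized algorithm solves the gap problem with error probability at most $1/3$ in time $O(2^{\alpha\nu})$.

**Theorem 12.** *Consider conditionally independent beliefs given by rational marginals.*

*(a) Assume randomized Gap-ETH. For every $d\ge2$ there are $c>0$ and $\Delta_0$ such that the following holds for each fixed $\Delta\ge\Delta_0$. No randomized algorithm achieves expected regret at most $\varepsilon$ in time $2^{c\Delta/\varepsilon^{d-1}}\operatorname{poly}(n)$ for all $\varepsilon$ and all instances with overlap at most $\Delta$ and zero leakage.*

*(b) If the overlap and the number of classes are unrestricted, then achieving regret at most $\varepsilon_0$ is NP-hard for some absolute constant $\varepsilon_0>0$.*

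*Both statements also hold with $\tilde U$ from (3) in place of $U$.*

In the reduction, each class has two good choices. It can take all of a few contested regions, or it can take a large private region where its probability is low. Intermediate choices are penalized, so a good labeling encodes an exact cover.

## 5. Discussions

**The role of independence.** Theorem 3 allows any posterior, and Theorem 12 uses only independent ones. Under Gap-ETH and for $\Delta\ge\Delta_0$, independence therefore improves the exponent in $\Delta$ and $\varepsilon$ by at most a constant factor. The hard instances have a growing number of classes, so this says nothing about independent beliefs with fixed $K$.

**Hardness of the ratio objective.** In [1] the difficulty of (3) is argued from results on general sums of ratios. Theorem 12 proves hardness for (3) itself. Unless P = NP, the success of greedy search observed there cannot extend to a polynomial-time guarantee of arbitrarily small regret on all inputs.

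**Why the accuracy varies.** Describing every class to accuracy $\varepsilon$ and applying the usual shifting argument would give the exponent $\Delta/\varepsilon^d$. The budgets (6) save a factor $1/\varepsilon$. In the plane, the termwise bound $H_j=O(2^j)$ would still lose a factor $\log(1/\varepsilon)$ in (7), and the bound on the sum removes it.

**Limitations.** The constants are large, and we report no experiments. The cost of sampling the posterior is not counted. For independent beliefs and large objects, (2) remains the cheaper way to evaluate a given decision. If every class can appear everywhere, then $\Delta=K$ and the running time is exponential in $K$.

## 6. Conclusion

For classes confined to windows of bounded overlap, decisions with any fixed expected regret under mean IoU can be made in near-linear time from samples of any posterior. Under randomized Gap-ETH, the exponent $\Delta/\varepsilon^{d-1}$ is optimal up to a constant factor once $\Delta$ exceeds a constant.

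## Supplementary Materials

### A. Proof of Proposition 4

If $A=\emptyset$, the ratio is zero and $0\le\mathbb EJ\le\Pr(Z=\emptyset)\le e^{-\mu}\le1/\mu$.

Otherwise $S=|A\cap Z|$ and $T=|A|+|Z\setminus A|$ are independent. Let $\bar T=\mathbb ET\ge\mu$. Then

$$\mathbb E\frac ST-\frac{\mathbb ES}{\bar T}=\mathbb ES\cdot\mathbb E\,\frac{(T-\bar T)^2}{T\,\bar T^2}.$$

This is nonnegative. Since $\mathbb ES\le|A|\le T$ and $\operatorname{Var}T\le\bar T$, it is at most $1/\bar T$. ∎

### B. Proof of Theorem 6

Write $s=|Z|$, and let $L^2$ be the finite-dimensional space of functions of $Z$ with $\|\xi\|^2=\mathbb E\xi^2$. Fix $j$ and put $\tau=2^{-j}$.

**Ellipsoids.** Let $M$ range over the powers of two in $[1,2n)$. The linear map

$$x\longmapsto\frac{\sqrt M\,\sum_{i\in Z}x_i}{M+s}$$

sends the Euclidean unit ball of $\mathbb R^{\mathcal V}$ to an ellipsoid $\mathcal E_M\subset L^2$. If $|A|\le M$, then $|A\cap Z|/(M+s)\in\mathcal E_M$. The squared semi-axes $\lambda_{M,1},\lambda_{M,2},\dots$ sum to the squared Hilbert–Schmidt norm of the map, which is

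$$\rho_M=\mathbb E\,\frac{Ms}{(M+s)^2}.$$

For $s\ge1$ the integrand is at most $\min(M/s,s/M)$. Summing two geometric series gives

$$\sum_M\sum_i\lambda_{M,i}=\sum_M\rho_M\le4. \tag{8}$$

**Nets.** Call an axis of $\mathcal E_M$ *long* if $\lambda_{M,i}>\tau$, and let $r$ be the number of long axes. Let $\mathcal N_M$ consist of the points of $\mathcal E_M$ whose long coordinates are integer multiples of $\sqrt{\tau/r}$ and whose other coordinates are zero. For $r=0$ this means $\mathcal N_M=\{0\}$.

Take a point of $\mathcal E_M$, delete its short coordinates, and round its long coordinates toward zero. The result lies in $\mathcal N_M$ and is at squared distance at most $\tau+\tau$ from the original point.

For $r\ge1$, place an $r$-dimensional cube of side $\sqrt{\tau/r}$ around each net point. These cubes have disjoint interiors and half-diagonal $\sqrt\tau/2$. They therefore lie in the ellipsoid spanned by the long axes, enlarged by the factor $3/2$. The unit $r$-ball has volume at most $(2\pi e/r)^{r/2}$, and $\frac32\sqrt{2\pi e}<7$. Comparing volumes,

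$$|\mathcal N_M|\le\prod_{i:\,\lambda_{M,i}>\tau}7\sqrt{\lambda_{M,i}/\tau}. \tag{9}$$

**The family.** We put $(2n,0,0)$ and $(\frac12,f(\emptyset),0)$ into $\mathcal F_j$. Both are capped bounds. We add one further bound for each choice of

- a scale $M$ with $\rho_M\ge\tau$,
- a cap $B\in\{\tau M,2\tau M,\dots,2M\}$, and
- a net point $\xi\in\mathcal N_M$.

Let $I=[0,\min(B,s)]$, and let $\hat S$ be the point of $I$ nearest to $(M+s)\xi$. On $I$ define $g(x)=x/(B+s-x)$. Since $x\le(B+s)/2$ there,

$$0<g''(x)=\frac{2(B+s)}{(B+s-x)^3}\le\frac{16}{(B+s)^2}. \tag{10}$$

Define $c$ and $w$ by

$$c+w(A)=\mathbb E\big[g(\hat S)+g'(\hat S)\,(|A\cap Z|-\hat S)\big].$$

If $|A|\le B$, then $S=|A\cap Z|$ lies in $I$ and $J(A,Z)\ge g(S)$. A convex function lies above its tangents, so $(B,c,w)$ is a capped bound.

**Part (a).** For $A=\emptyset$ use $(\frac12,f(\emptyset),0)$. Otherwise let $m=|A|$ and choose $M$ with $M/2<m\le M$. We have

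$$J(A,Z)\le\frac{\min(m,s)}{\max(m,s)}\le\frac{4ms}{(m+s)^2}\le\frac{8Ms}{(M+s)^2}.$$

If $\rho_M<\tau$, then $f(A)\le8\tau$ and the bound $(2n,0,0)$ satisfies (4).

Suppose $\rho_M\ge\tau$. Let $B$ be the smallest multiple of $\tau M$ that is at least $(1+\tau)m$. Then $M/2<B\le2M$ and $B-m\le3\tau m$, so

$$J(A,Z)-g(S)=J(A,Z)\,\frac{B-m}{B+s-S}\le3\tau .$$

Choose $\xi\in\mathcal N_M$ with $\|S/(M+s)-\xi\|^2\le2\tau$. Projection onto $I$ does not increase the distance to $S\in I$. By (10), Taylor's theorem and $B+s\ge(M+s)/2$,

$$\mathbb Eg(S)-c-w(A)\le\mathbb E\,\frac{8(S-\hat S)^2}{(B+s)^2}\le32\,\mathbb E\,\frac{(S-\hat S)^2}{(M+s)^2}\le64\tau .$$

Adding the two errors proves (4).

**Part (b).** By (8), at most $4/\tau$ scales are used, each with $2/\tau$ caps. Define

$$H_j=\ln\frac{10}{\tau^2}+\sum_{M,i:\ \lambda_{M,i}>\tau}\ln\Big(7\sqrt{\lambda_{M,i}/\tau}\Big). \tag{11}$$

By (9), $H_j\ge\max(j,\ln|\mathcal F_j|)$. The first term contributes $\ln10+4\ln2<6$ to the sum in (5).

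Now fix one positive eigenvalue $\lambda=\lambda_{M,i}$. For each integer $a\ge0$, at most one $j$ has $\lambda2^{-a-1}\le2^{-j}<\lambda2^{-a}$. The contribution of $\lambda$ to (5) is thus at most

$$\lambda\sum_{a\ge0}2^{-a}\Big(\ln7+\frac{a+1}2\ln2\Big)=2\lambda\ln14<6\lambda .$$

By (8), the total is at most $6+24=30$. ∎

**Computation.** Suppose $Z$ is uniform on a list $Z^1,\dots,Z^N$. The axes of $\mathcal E_M$ are obtained by diagonalizing the $N\times N$ matrix with entries

$$\frac{M\,|Z^a\cap Z^b|}{N(M+|Z^a|)(M+|Z^b|)}.$$

Thus (11) can be evaluated without listing $\mathcal F_j$. A net can be listed coordinate by coordinate with $\operatorname{poly}(N)$ operations per point, since every partial point in the ellipsoid extends by zeros. A bound is stored as $B$ and the $N$ values of $\hat S$. From these, $c$ and each $w_i$ take $O(N)$ operations.

Exact diagonalization is not needed. Every $\hat S\in I$ gives a valid bound, and only $O(1/\varepsilon)$ scales matter for $j\le j^*$. Replacing a matrix by a positive semidefinite one at spectral distance $\eta$ moves its ellipsoid by at most $\sqrt\eta$ and changes its trace by at most $N\eta$. Precision $\eta=\operatorname{poly}(\varepsilon/N)$ therefore affects only the constants $67$ and $30$.

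### C. Proofs of Propositions 7 and 8

**Proposition 7.** For nonempty sets, $J(A,Z)$ is the probability that $A$ and $Z$ have the same first element in a uniformly random order of $\mathcal V$ [8]. Let $\phi(A)$ be the indicator vector of this first element, viewed as a function of the order. Then $J(A,Z)=\langle\phi(A),\phi(Z)\rangle$ and $\|\phi(A)\|=1$. Let $\phi(\emptyset)$ be zero or a new orthogonal unit vector, according to the convention for $J(\emptyset,\emptyset)$.

By the Cauchy–Schwarz inequality, the sampling error for class $k$ is, for all $A$ simultaneously, at most the distance between the empirical and true means of $\phi(Z_k)$. The expected square of this distance is at most $1/N$. Take square roots and average over $k$. ∎

**Proposition 8.** Let $A_1,\dots,A_K$ be the classes of an optimal labeling. Put $A_k'=A_k\cap R_k$, $a_k=|A_k\setminus R_k|$ and $a=\sum_ka_k$. If $a=0$ there is nothing to prove. For integers $x\ge0$ define

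$$F_k(x)=\mathbb E\,\frac{|A_k'\cap Z_k|}{|A_k'\cup Z_k|+x},$$

reading $0/0$ as $J(\emptyset,\emptyset)$. Under either convention, $F_k$ is convex and nonincreasing with values in $[0,1]$.

Fix $Z_k$, and put $S'=|A'_k\cap Z_k|$, $T=|A_k\cup Z_k|$ and $h=|(A_k\setminus R_k)\cap Z_k|$. The integrand of $F_k(a_k)$ is $S'/(T+h)$, while $J(A_k,Z_k)=(S'+h)/T$. These agree if $h=0$. Otherwise their difference is at most $2h/T\le2|Z_k\setminus R_k|/|Z_k|$. Hence

$$\sum_kF_k(a_k)\ge K(U^*-2\delta).$$

Give all $a$ removed pixels to class $k_0$. The result is $k_0$-admissible, and $K$ times its utility is at least $\sum_kF_k(0)-D_{k_0}$, where $D_k=F_k(0)-F_k(a)\le1$. As $F_k(0)\ge F_k(a_k)$, the second claim follows.

For the first claim, convexity gives

$$\sum_kF_k(a_k)\le\sum_kF_k(0)-\sum_k\frac{a_k}aD_k\le\sum_kF_k(0)-\min_kD_k .$$

Choose $k_0$ to minimize $D_k$. ∎

### D. Proofs of Propositions 9 and 11

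**Proposition 9(a).** For a power of two $L\le P$, the cells of side $L$ have a uniformly random offset along each axis. Hence $\Pr(L_k>L)\le d\ell_k/L$. For $1\le x<4P$, apply this to the largest power of two $L\le\min(x,P)$, which exceeds $x/4$. This gives $\Pr(L_k>x)\le4d\ell_k/x$. The same inequality is trivial for all other $x>0$. Therefore

$$\Pr(b_k<H)=\Pr\Big(L_k>\frac{\ell_k}{\varepsilon H^{1/(d-1)}}\Big)\le4d\varepsilon H^{1/(d-1)}\le4d\varepsilon H .$$

**Proposition 9(b).** Let $Q$ have side $L$. A window with $\ell_k>L$ that meets $Q$ contains a corner of $Q$. There are at most $2^d(\Delta+1)$ such windows, each with budget at most $\varepsilon^{1-d}$.

Now let $k$ be open at $Q$ with $\ell_k\le L$. Then $L_k>L$, and $R_k$ lies in the cube of side $3L$ concentric with $Q$. Along some axis the range of $R_k$ contains an extreme coordinate of $Q$. So $R_k$ has $\ell_k^{d-1}$ points on one of the $2d$ hyperplanes through the faces of $Q$.

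These hyperplanes contain at most $2d(3L)^{d-1}$ points of the larger cube, and each point lies in at most $\Delta+1$ windows. Summing over these classes,

$$\sum_kb_k\le\frac{\sum_k\ell_k^{d-1}}{(\varepsilon L)^{d-1}}\le2d\,3^{d-1}(\Delta+1)\,\varepsilon^{1-d}.\qquad∎$$

**Proposition 11(a).** All rounding is upward, so $|A_k(y)|\le\kappa_k(Q_k)$. This is the first claim.

Rounding of the first kind occurs on at most $\lceil\log_2n\rceil$ levels. It multiplies the count by at most $e^{\tau_k/8}\le1+\tau_k/4$ in total. Rounding of the second kind occurs on one level, where at most $2^d$ cells meet $R_k$. Zero is never changed. Hence

$$\kappa_k(Q_k)\le(1+\tau_k/4)\,|A_k(y)|+\tau_kB_k/4 .$$

For $\tau\le1$ we have $(1+\tau/4)/(1+\tau)\le1-3\tau/8$. The right side is therefore at most $B_k$ when $(1+\tau_k)|A_k(y)|\le B_k$.

**Proposition 11(b).** Every window meets $\mathcal V$, so $K\le\Delta n$. The pairwise intersection sizes of the samples, for all classes together, take $O(N^2(n+K))$ operations. We list only the families $\mathcal F_{k,j_k}$, and each has at most $e^{b_k}\le\exp(\varepsilon^{1-d})$ members. By Section B, the setup fits the claimed time.

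We process the $O(n\log n)$ cells that meet $\mathcal V$, from the leaves upward. A *partial plan* for $Q$ labels $Q\cap\mathcal V$ admissibly and selects a bound for each active class whose window meets $Q\cap\mathcal V$. It must satisfy $\kappa_k(Q_k)\le B_k$ for each active class with $Q_k\subseteq Q$. Its value is

$$\sum_{i\in Q\cap\mathcal V}w_{y_i,i}+\sum_{k:\,Q_k\subseteq Q}c_k .$$

Its *state* records the bound and the count $\kappa_k(Q)$ of each active class open at $Q$. For each state we keep the best value and a pointer for recovering the plan. We discard states with $\kappa_k(Q)>B_k$, since counts never decrease toward the root.

At a single pixel we enumerate its label and the bounds of the at most $\Delta+1$ classes whose windows contain it. At a larger cell $Q$, a class that occurs in the partial plans of two children is open at both. It therefore suffices to enumerate one state per child and proceed as follows:

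1. Check that the selected bounds agree.
2. Add and round the counts.
3. For each active class with home $Q$, test the cap and add $c_k$.

Every class that is open at $Q$ or has home $Q$ is open at some child, so these steps use only recorded information. By induction the tables are correct. No class is open at the root, so its single entry solves Problem 10.

It remains to count the states of a cell of side $L$. An active class has $b_k\ge H_{k,j_k}\ge j_k\ge1$ and at most $e^{b_k}$ possible bounds.

- If $\ell_k\le L$, its count is a multiple of $\tau_kB_k/2^{d+2}$ in $[0,B_k]$. Given the bound, this leaves $2^{d+2+j_k}+1=e^{O(b_k)}$ values.
- If $\ell_k>L$, its count is zero or a power of $1+\theta$ in $[1,2n]$. This leaves $O(\varepsilon^{-1}\log^2n)$ values.

By Proposition 9(b), a cell has $2^{O(\Delta\varepsilon^{1-d})}(\log n)^{O(\Delta)}$ states, each involving $O(\Delta\varepsilon^{1-d})$ classes. Enumerating over $2^d$ children changes only the constants in the exponents. ∎

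### E. Proof of Theorem 12

We start from an instance of the gap problem with $\nu$ clauses and put $q=\max(t,8)$. Constants in this section may depend on $d$, $t$ and $\gamma$, but not on $\Delta$. A *packing* is a family of pairwise disjoint sets.

**Step 1: a set system.** We construct $O(\nu)$ sets on $O(\nu)$ elements with the following property.

> (∗) Every set has exactly $q$ elements, and every element lies in at most $q$ sets. If the formula is satisfiable, some packing covers all elements. If every assignment violates at least $\gamma\nu$ clauses, every packing leaves at least $\gamma\nu$ elements uncovered.

Create an element $C$ for each clause and an element $(x,C)$ for each variable $x$ of $C$. For each variable create the set $T_x$ of all elements $(x,C)$. For each clause $C$ and each assignment $\sigma$ of its variables that satisfies it, create the set $\{C\}\cup\{(x,C):\sigma(x)=\text{false}\}$. All set sizes and element frequencies are at most $q$.

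A satisfying assignment gives an exact cover: take $T_x$ for the true variables and the matching set for each clause. Conversely, given a packing, declare $x$ true when $T_x$ is in it. If $C$ and all elements $(x,C)$ are covered, this assignment agrees with the $\sigma$ chosen for $C$, so it satisfies $C$. Each violated clause thus has an uncovered element of its own.

To make all sizes equal to $q$, take $q$ disjoint copies of the system. While a set is too small, add a new element to each of its $q$ copies, and add one new set consisting of these $q$ elements. An exact cover, repeated in all copies, extends to the padded system. A packing of the padded system restricts to a packing of the first copy. This proves (∗).

**Step 2: stretching.** Suppose the set $X$ contains the element $e$. Replace $e$ in $X$ by a new element $e'$. Take a collection $G$ of $q-1$ further new elements, and add the sets $G\cup\{e'\}$ and $G\cup\{e\}$. We claim that this preserves (∗).

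The conditions on sizes and frequencies still hold. An exact cover extends by $G\cup\{e\}$ if it uses $X$, and by $G\cup\{e'\}$ otherwise.

A packing of the new system contains at most one of the two added sets. If it contains one, delete that set. If it contains neither, delete the modified $X$ when present. In both cases, restoring $e$ to $X$ gives a packing of the old system with at most one set fewer. The old system has $q$ fewer elements, so the number of uncovered elements does not increase.

**Step 3: placement in a grid.** Fix an integer $D\ge1$, assume $\nu\ge D$, and put $r=\lceil(\nu/D)^{1/(d-1)}\rceil$. Then $Dr^{d-1}\le2^{d-1}\nu$. Write $[r]=\{1,\dots,r\}$. Spread the sets and elements over the bottom face $[r]^{d-1}\times\{1\}$ of the grid $[r]^d$, with $O(D)$ at each point. We join each set to each of its elements by a grid walk, so that every grid point is visited $O(D)$ times in total.

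The pairs to be joined form a bipartite multigraph of degree $O(D)$ on two copies of the face. By König's edge-coloring theorem it splits into $O(D)$ matchings. So it suffices to route one permutation of $[r]^{d-1}$ with $O(1)$ visits per point.

Such a permutation is a product of $2d-3$ permutations that each change only one fixed coordinate. This is the classical Clos–Beneš factorization, and it follows by induction. Given a permutation of $\Omega\times[r]$, join the $\Omega$-part of each point to the $\Omega$-part of its image. Color the resulting $r$-regular bipartite multigraph with $r$ colors. First change the last coordinate of each point to its color, then permute $\Omega$ within each color, and finally correct the last coordinate.

To route a permutation that changes one coordinate, let the point with value $a$ in that coordinate rise to height $a$, move along that coordinate, and descend. A grid point is met by at most one rising, one horizontal and one descending segment. This gives the required walks.

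Now apply Step 2 repeatedly along each walk. At each step, place all new sets and elements at the next point of the walk, and continue with the incidence between $G\cup\{e\}$ and $e$. The final system satisfies (∗). Each grid point holds $O(D)$ sets and elements, and every set is at distance at most one from its elements. The number of sets is $O(Dr^d)=O(\nu r)$.

**Step 4: the beliefs.** Use one class for each set and one background class, so that $K=O(\nu r)$. The pixels are independent.

- Each element has $K$ pixels. Each of them has probability $1/q$ for every set containing the element.
- Each set has $(40q^2-1)K$ private pixels. Each of them has probability $4q/(40q^2-1)$ for that set.
- All remaining probability goes to the background.

Replace the grid points by equal cubical tiles of $O(DK)$ pixels, large enough to hold the pixels of the objects placed there. Unused pixels are background with probability one.

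The window of a set consists of the $3^d$ tiles around its position, and the background window is the whole image. The leakage is zero, $n$ is polynomial in $\nu$, and the overlap is at most $C_0D$ for a constant $C_0$. We take $\Delta_0=C_0$ and $D=\lfloor\Delta/C_0\rfloor$.

**Step 5: the score of one class.** Suppose a set class receives a fraction $x$ of the $qK$ pixels of its elements and a fraction $x'$ of its private pixels. Its expected true size is $(4q+1)K$. Its ratio in (3) is therefore at most

$$\varphi(x,x')=\frac{x+4qx'}{4q+1+(q-1)x+(40q^2-4q-1)x'},$$

with equality if it receives no other pixels. Put $v=1/(5q)$. Then $\varphi(1,0)=v$ and $\varphi(0,1)=v/2$. Moreover,

$$\varphi(x,1)\le\frac{x+4q}{40q^2}\le\frac v2+\frac{vx}4,\qquad \varphi(x,0)\le\frac{vx}{1-(1-x)/5}\le vx+\frac{v(1-x)}4 .$$

A ratio of affine functions with positive denominator is monotone in $x'$, so it is largest at $x'=0$ or $x'=1$. Hence

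$$\varphi(x,x')\le\frac v2(1+x)-\frac v4\min(x,1-x). \tag{12}$$

**Step 6: the gap.** Let $E$ be the number of elements. Let $\Phi(y)$ be the sum of the ratios in (3) over the set classes, and put $W=\frac v2(K-1+E/q)$.

If there is an exact cover, give the chosen sets $(x,x')=(1,0)$ and the other sets $(0,1)$. Give all remaining pixels to the background. This labeling has $\Phi=W$.

For an arbitrary labeling, let $x_k$ be the fractions from Step 5 and put

$$a=\frac Eq-\sum_kx_k\ge0,\qquad b=\sum_k\min(x_k,1-x_k).$$

By (12), $W-\Phi(y)\ge va/2+vb/4$.

A set with $x_k>1-1/(2q)$ holds more than half of the pixels of each of its elements. These sets therefore form a packing $\mathcal P$. Every other set has $x_k\le2q\min(x_k,1-x_k)$, so $\sum_kx_k\le|\mathcal P|+2qb$. The number of uncovered elements is thus

$$E-q|\mathcal P|\le qa+2q^2b\le40q^3\,(W-\Phi(y)).$$

If every assignment violates at least $\gamma\nu$ clauses, then (∗) gives

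$$\Phi(y)\le W-\frac{\gamma\nu}{40q^3}\qquad\text{for all }y. \tag{13}$$

**Step 7: conclusion.** By Proposition 4, the expected IoU of each set class exceeds its ratio by an amount in $[0,1/K]$. The background contributes a number in $[0,1]$. So both $KU(y)$ and $K\tilde U(y)$ lie in $[\Phi(y),\Phi(y)+2]$.

An algorithm with expected regret at most $\varepsilon$, for either objective, has regret at most $3\varepsilon$ with probability at least $2/3$. On a satisfiable formula its output then has $\Phi\ge W-3K\varepsilon-2$.

Since $K=O(\nu r)$, we can take $\varepsilon=c_1/r$ with a constant $c_1>0$ such that $3K\varepsilon+2<\gamma\nu/(40q^3)$ for large $\nu$. The value $\Phi$ can be computed exactly in polynomial time. By (13), evaluating it on the output solves the gap problem.

For this $\varepsilon$ we have $\Delta\varepsilon^{1-d}\le2C_0D(r/c_1)^{d-1}=O(\nu)$, with a constant independent of $\Delta$. For small enough $c$, time $2^{c\Delta/\varepsilon^{d-1}}\operatorname{poly}(n)$ is $O(2^{\alpha\nu})$, which contradicts Gap-ETH. This proves (a).

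For (b), omit Steps 2 and 3 and place all pixels in one tile. Then $K=O(\nu)$, and the same argument works with a constant $\varepsilon_0$. ∎
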